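# On the Decidability of Choquet Optimization in Possibilistic Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a necessity-based Choquet integral is NP-complete in possibilistic decision trees. This paper studies the same criterion in finite, fully observable, goal-directed decision processes, with nonnegative integer costs and no cycle of cost zero. When possibility degrees are combined by the product, we classify every finite rational scale of degrees. If all the degrees are powers of one number, as in the kappa calculus, it is decidable whether some strategy reaches a given value, and every finite optimum is attained with finite memory. On every other scale, for instance $\{1,1/2,1/3\}$, this problem is undecidable, and there is a process that has optimal strategies but no computable one. When the degrees are part of the input, the problem is NEXP-complete for acyclic processes under the product. Under the minimum it remains NP-complete, with or without cycles. All these results concern exact optimization.

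## 1 Introduction

A sequential decision problem can be given explicitly, as a decision tree, or compactly, as an influence diagram or a Markov decision process. For expected utility, passing from trees to finite, fully observable processes is harmless. Under standard assumptions, the expected cost of reaching a goal is minimized by a stationary strategy, which linear programming finds [3].

Possibility theory [6] offers other criteria for situations in which probabilities are not available. The qualitative utilities of [7] are compatible with dynamic programming, and they have been carried over to decision processes [5, 20] and to influence diagrams [11]. When consequences are numerical, the usual candidate is the Choquet integral with respect to a necessity measure [19], denoted by $Ch_N$. Fargier, Ben Amor and Guezguez [9] showed that it violates weak monotonicity and that its optimization in decision trees is NP-complete (see also [1]). They worked with min-based conditioning and set the numerical, product-based rule aside. As a next step, they proposed a direct algorithm for $Ch_N$ in influence diagrams.

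We determine what happens to this criterion in finite decision processes. Under min-based conditioning the problem stays in NP. Under the product it is NEXP-complete for acyclic processes, so no variable elimination algorithm is polynomial even on chain-shaped diagrams. Our main result concerns the product when cycles of positive cost are allowed. **On a finite rational scale of possibility degrees, it is decidable whether a given Choquet value can be reached if and only if all the degrees are powers of one number.** These are exactly the scales of Spohn's kappa-rankings [21], which underlie order of magnitude decision processes [4]. On them, finite memory suffices to attain any finite optimum. On every other scale, some process has no computable optimal strategy.

Undecidability is known for partially observable processes [14] and for non-rectangular robust processes [22]. Both results go through probabilistic automata, and in both something is hidden from the decision maker: the state or the transition law. Here the model is known and every transition is observed. The criterion itself forces the choices made in mutually exclusive branches to agree. Choquet criteria have also been studied for paths under finitely many scenarios [10] and, with distorted probabilities, for finite horizons [17]. Our proofs use three ideas from elsewhere. The simulation of counters by means of an irrational constant comes from Miller's work on timed automata [15]. Tilings were used for decentralized planning in [2]. The decidable case relies on mean payoff games [8].

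Section 2 recalls possibilistic lotteries and Choquet integrals, and Section 3 defines the processes. Section 4 states the classification and proves the complexity and undecidability results. Section 5 treats order of magnitude scales.

## 2 Background

### 2.1 Possibilistic lotteries and scales

A possibility distribution on a set $\Omega$ is a function $\pi:\Omega\to[0,1]$ that takes the value 1 somewhere. It defines the possibility $\Pi(A)=\sup_{\omega\in A}\pi(\omega)$ and the necessity $N(A)=1-\Pi(\bar A)$ of each event $A$. A *lottery* is a possibility distribution over utilities.

In a compound lottery, the degrees along a branch are combined by a *chaining rule*: the minimum in the ordinal setting, the product in the numerical one. The possibility of a utility is the largest degree of a branch that yields it.

A *scale* is a finite set $\Lambda$ of rationals in $(0,1]$ that contains 1. Impossible outcomes are simply omitted. We call $\Lambda$ *geometric* if $\Lambda\subseteq\{\beta^\kappa:\kappa\in\mathbb N\}$ for some rational $\beta\in(0,1)$. The product of degrees then corresponds to the sum of the ranks $\kappa$.

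A scale that is not geometric contains two degrees $a,b<1$ such that $\log b/\log a$ is irrational. Indeed, if all these ratios were rational, the multiplicative group generated by $\Lambda$ would be cyclic, and $\Lambda$ would be geometric.

### 2.2 Possibilistic Choquet integrals

For a lottery $L$ with utilities $u_1<\dots<u_n$ and for $\mu\in\{N,\Pi\}$,

$$Ch_\mu(L)=u_1+\sum_{i=2}^n (u_i-u_{i-1})\,\mu(L\ge u_i).$$

The criterion $Ch_N$ describes a cautious decision maker and $Ch_\Pi$ an optimistic one. In this paper the utility is $-C$, where $C$ is a cost in $\mathbb N\cup\{\infty\}$. The two integrals then take the form

$$Ch_N=-\sum_{t\ge0}\Pi(C>t),\qquad Ch_\Pi=-\sum_{t\ge0}\bigl(1-\Pi(C\le t)\bigr).\tag{1}$$

With a probability in place of $\Pi$, both sums would equal the expected cost.

## 3 Possibilistic decision processes

A *possibilistic decision process* has a finite set $S$ of states, including an initial state $s_0$ and a goal $\star$. Every state other than $\star$ has a finite nonempty set of actions. An action is a finite list of *outcomes* $(\lambda,c,s')$, each with a rational degree $\lambda\in(0,1]$, a cost $c\in\mathbb N$ and a next state $s'$. Numbers are written in binary. We assume throughout that:

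- every action has an outcome of degree 1;
- every cycle of the process has positive total cost.

A *$\Lambda$-process* is one whose degrees all belong to $\Lambda$.

A *history* $\omega$ is a finite sequence of consecutive actions and outcomes starting from $s_0$. Its cost $c(\omega)$ is the sum of its costs, and its possibility $\pi(\omega)$ is given by the chaining rule. A *strategy* $\delta$ selects an action after each history that has not reached $\star$. A *$\delta$-history* is one that follows these choices. A strategy has *finite memory* if a finite automaton reading the history can implement it. As in [9], strategies are evaluated from the initial state.

A strategy defines a lottery over maximal trajectories. An infinite trajectory has infinite cost, and its possibility is the limit of those of its prefixes. Every history can be prolonged through outcomes of degree 1, so $\Pi(C>t)$ equals

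$$p_\delta(t)=\max\{\pi(\omega):\ \omega\text{ is a $\delta$-history and } c(\omega)>t\},\tag{2}$$

with $\max\emptyset=0$. A history *crosses* $t$ if its last transition takes its cost from at most $t$ to more than $t$. Possibility never increases along a history, so only the histories that cross $t$ matter in (2). By (1), maximizing $Ch_N$ means minimizing the *Choquet cost*

$$J(\delta)=\sum_{t\ge0}p_\delta(t).$$

We write $V=\inf_\delta J(\delta)$.

**Example 1.** A repair costs 1 and normally succeeds. With possibility $1/2$ it fails and must be repeated. Its outcomes are thus $(1,1,\star)$ and $(1/2,1,s_0)$. Under the product, $p_\delta(t)=2^{-t}$ and $J(\delta)=2$.

Adding the outcome $(1,0,\star)$ to an action does not change (2). In the reductions of Sections 4.2 and 4.3, every action tacitly receives this outcome, which ensures normalization.

Although there may be uncountably many strategies, the optimum can be approached from below by finite computations. Let $V_m=\min_\delta\sum_{t<m}p_\delta(t)$.

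**Proposition 1.** *Each $V_m$ is a computable rational, $V=\sup_m V_m$, and some strategy attains $V$.*

*Proof.* Since cycles have positive cost, only finitely many histories have cost less than $m$. The sum defining $V_m$ depends only on the choices made after these histories, so $V_m$ is computable.

Let $V'=\sup_mV_m$. Clearly $V'\le V$. The strategies form a product of finite sets, hence a compact space. The sets $\{\delta:\sum_{t<m}p_\delta(t)\le V'\}$ are nonempty, closed and nested. A strategy in their intersection satisfies $J(\delta)\le V'$. ∎

## 4 On the complexity of Choquet optimization in possibilistic decision processes

We study the following problem.

[PDP-OPT-$Ch_N$] (Choquet optimization in possibilistic decision processes)
INSTANCE: A possibilistic decision process and a rational $\alpha$.
QUESTION: Is there a strategy $\delta$ with $J(\delta)\le\alpha$?

By Proposition 1, the answer is negative exactly when $V_m>\alpha$ for some $m$. The problem therefore belongs to $\Pi^0_1$, the class of problems whose negative instances are recursively enumerable. Our main result says when it is decidable.

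**Theorem 1.** *Fix a scale $\Lambda$, and consider PDP-OPT-$Ch_N$ on $\Lambda$-processes under product-based chaining.*

*(a) If $\Lambda$ is geometric, the problem is decidable. Whenever $V$ is finite, it is rational and is attained by a finite-memory strategy.*

*(b) If $\Lambda$ is not geometric, the problem is $\Pi^0_1$-complete, even with costs in $\{0,1\}$. Moreover, some $\Lambda$-process has a finite optimum $V$ and no computable optimal strategy.*

Part (b) is proved in Section 4.3 and part (a) in Section 5. We first examine the problem without the product, and then without cycles.

### 4.1 Min-based chaining

Under the minimum, histories have few distinct possibility degrees. This keeps the problem at its level for trees.

**Proposition 2.** *Under min-based chaining, with degrees given in the input, PDP-OPT-$Ch_N$ is NP-complete.*

*Proof.* A decision tree with rational utilities becomes a process after a positive affine transformation of its utilities into negated integer costs. Such a transformation commutes with $Ch_N$. Hardness thus follows from the NP-hardness of $Ch_N$ in min-based trees [9, Proposition 7].

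For membership, let $1=\lambda_1>\dots>\lambda_k$ be the degrees, and put $\lambda_{k+1}=0$. Let $c_i(\delta)$ be the supremum of the costs of $\delta$-histories of possibility at least $\lambda_i$. Then

$$J(\delta)=\sum_{i}(\lambda_i-\lambda_{i+1})\,c_i(\delta).$$

Guess natural numbers $c_1\le\dots\le c_k$ with $\sum_i(\lambda_i-\lambda_{i+1})c_i\le\alpha$. They have polynomial size. It remains to test whether some $\delta$ has $c_i(\delta)\le c_i$ for all $i$.

Consider the game on pairs $(s,i)$ in which $\lambda_i$ is the current possibility and an opponent selects the outcomes. Charge an extra cost $c_k-c_i$ on reaching $(\star,i)$. Bounded costs force termination, and every history can be prolonged without loss of possibility. So the test succeeds exactly when the decision maker can force the goal at total cost at most $c_k$. This is a minimax shortest path problem with nonnegative costs, which Knuth's extension of Dijkstra's algorithm solves in polynomial time [13]. ∎

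From now on, chaining is product-based.

### 4.2 Acyclic processes

Under the product, the staircase $p_\delta$ can have exponentially many steps, and a strategy can record a choice on each of them.

**Proposition 3.** *On acyclic processes, with degrees given in the input, PDP-OPT-$Ch_N$ is NEXP-complete. Hardness holds even if each trajectory meets at most one state that has several actions.*

*Proof.* There are at most exponentially many histories, so a strategy can be guessed and evaluated in exponential time.

For hardness we use the following NEXP-complete tiling problem [18]. We are given tiles $0,\dots,k-1$, nonempty horizontal and vertical compatibility relations, and $n\ge2$ in binary. We ask for a compatible tiling of $\{0,\dots,n-1\}^2$ with tile 0 at the origin.

Put $Z=kn^2$ and $\eta=1/(2Z^3)$. The integer $z(i,j,\tau)=ki+knj+\tau\in[0,Z-1]$ stands for tile $\tau$ on square $(i,j)$. A *jump* of length $d$ is an outcome of cost $d$ and degree $1-d\eta$. A *mark* is the outcome $(1,1,\star)$.

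Chance can select any total length in $\{0,d,\dots,md\}$ through $O(\log(m+1))$ single-action states. Each of them offers a jump of length 0 and a jump of length $wd$. The weights $w$ are $1,2,\dots,2^{l-1}$ and $m-2^l+1$, where $l=\lfloor\log_2m\rfloor$. No state is needed if $m=0$.

From the initial state, jumps of length 0 lead to four branches.

1. Chance selects a total length in $\{0,\dots,Z\}$, and the goal is reached.
2. A mark occurs at once.
3. Chance selects a total length $ki+knj$ with $i\le n-2$ and $j\le n-1$. The decision maker chooses a horizontally compatible pair $(\tau,\tau')$. Chance jumps by $\tau$ or by $k+\tau'$, and a mark follows.
4. The same happens with $i\le n-1$, $j\le n-2$, a vertically compatible pair, and a jump by $\tau$ or by $kn+\tau'$.

This process has polynomial size. Let $M(\delta)\subseteq[0,Z-1]$ be the set of total lengths at which a mark can occur under $\delta$.

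A sequence of jumps of total length $z\le Z$ has possibility between $1-z\eta$ and $e^{-z\eta}\le1-z\eta+Z^2\eta^2$. A history has cost greater than $t$ if its total length exceeds $t$, or if its total length is $t$ and it ends with a mark. Branch 1 realizes every length up to $Z$. Hence, for $0\le t<Z$,

$$p_\delta(t)=1-(t+1)\eta+\eta\,\mathbf 1_{t\in M(\delta)}+\varepsilon_t,\qquad 0\le\varepsilon_t\le Z^2\eta^2 .$$

Also $p_\delta(t)=0$ for $t\ge Z$. The errors sum to at most $\eta/2$. With

$$\alpha=Z-\eta Z(Z+1)/2+\eta\,(n^2+1/2),$$

we get $J(\delta)\le\alpha$ if and only if $|M(\delta)|\le n^2$.

Branch 3 marks at least one tile on every square. So $|M(\delta)|\le n^2$ means that exactly one tile is marked on each square. Branches 2 to 4 then show that these tiles form a solution. Conversely, the strategy that answers according to a solution marks exactly $n^2$ tiles. ∎

An acyclic process unrolls into a chain-shaped influence diagram of polynomial size. Each stage has one decision, one observed chance variable and one additive utility. Since $\mathrm P\ne\mathrm{NEXP}$, no algorithm optimizes $Ch_N$ exactly on these diagrams in polynomial time under the product. This conclusion uses no complexity assumption.

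### 4.3 Processes with cycles

We now show that optimal strategies can be forced to run a machine. Fix $a,b\in\Lambda\setminus\{1\}$, possibly equal. Let $\theta=\log b/\log a$ and $\Gamma=\mathbb Z+\theta\mathbb Z$. An element $\gamma=i+j\theta$ of $\Gamma$ is given by its coordinates, and $a^\gamma=a^ib^j$ is rational.

A *translation machine* has finitely many locations, an initial location $q_0$, a vector $x\in\mathbb R^d$ of variables with initial value $x^0\in\Gamma^d$, and instructions numbered $1,\dots,r$. Instruction $e$ has:

- a source location and a target location;
- a *guard*, which is a finite conjunction of inequalities $\ell(x)\le\gamma$, where $\ell$ is a linear form with integer coefficients and $\gamma\in\Gamma$;
- a *shift* $v_e\in\Gamma^d$.

An instruction can be executed at its source when its guard holds. It adds $v_e$ to $x$ and moves to its target. A *run* is a finite or infinite sequence of instructions that can be executed in turn from $(q_0,x^0)$. The machine is *bounded* if every run keeps $x$ in $[-1,1]^d$.

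**Proposition 4.** *From a bounded translation machine one can compute a $\Lambda$-process and a rational $J^*$ such that:*

*(i) every strategy satisfies $J(\delta)\ge J^*$;*

*(ii) if the machine has an infinite run, some strategy satisfies $J(\delta)=J^*$;*

*(iii) from any strategy with $J(\delta)=J^*$, an infinite run can be computed.*

The process has a main branch, in which the decision maker announces instructions. Each announcement draws a staircase, and all these staircases have the same area. There is also one branch for each linear form $\ell$, and the possibility of this branch stores the value $\ell(x)$. Such a branch stays below the staircase only if it announces the same instructions and satisfies their guards.

*Proof.* Give every location an outgoing instruction, adding if necessary a loop with guard $0\le-1$. Let $\mathcal F$ be the set of forms that occur in guards. Choose an integer $K$ with $|\ell(x)|<K$ for all $\ell\in\mathcal F$ and $x\in[-1,1]^d$.

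Call a number *admissible* if it equals $a^ib^j$ with $i,j\in\mathbb N$. We first build a process with admissible degrees. Let $\rho=(ab)^k$, with $k$ so large that $\rho\le a^{2K}$ and that all the numbers

$$\rho\,a^{\gamma-K},\qquad \rho\,a^{-\ell(v_e)},\qquad \rho\,a^{K-\ell(x^0)}$$

are admissible. Here $\gamma$ ranges over the guard constants, $\ell$ over $\mathcal F$ and $e$ over the instructions. Put $y_\ell(x)=a^{K-\ell(x)}$. At every point of every run,

$$\rho<y_\ell(x)<1.\tag{3}$$

*The staircases.* Choose a positive integer $D$ such that $D\rho^{-f}$ is an integer for $f=1,\dots,r$. Put

$$\tau_{-1}=0,\quad \tau_0=1,\quad \tau_f=\tau_{f-1}+D\rho^{-f}\ \ (1\le f\le r),\quad T=\tau_r,\quad \sigma=\rho^{r+1}.$$

For $0\le f\le r$, *block $f$* is the set of integers $t$ with $\tau_{f-1}\le t<\tau_f$. For an instruction $e$ and for $t$ in block $f$, define

$$P_e(t)=\begin{cases}\rho^{f}&\text{if } f=e,\\ \rho^{f+1}&\text{otherwise.}\end{cases}$$

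The function $P_e$ is nonincreasing, $P_e(0)=\rho$, and $P_e\ge\sigma$. Its area

$$A=\sum_{t<T}P_e(t)=\rho+rD\rho+D(1-\rho)$$

does not depend on $e$.

*The process.* Its states are $s_0$, $\star$, the locations, and one state $s_\ell$ for each $\ell\in\mathcal F$.

The state $s_0$ has one action. Its outcomes are $(\rho,0,q_0)$ and $(\rho\,y_\ell(x^0),0,s_\ell)$ for $\ell\in\mathcal F$.

A location $q$ has one action for each instruction $e$ leading from $q$ to some $q'$. Its outcomes are

$$(\rho^{f+1},\tau_f,\star)\ \text{ for }0\le f\le r,\qquad(\rho^e,\tau_e,\star),\qquad(\sigma,T,q').$$

For $0\le t<T$, the largest degree of one of these outcomes with cost greater than $t$ is exactly $P_e(t)$.

A state $s_\ell$ has one action for each $e\in\{1,\dots,r\}$. Its outcomes are:

- an *agreement probe* $(\rho^e,\tau_e,\star)$;
- a *guard probe* $(\rho\,a^{\gamma-K},1,\star)$ for each inequality $\ell(x)\le\gamma$ of the guard of $e$ that uses this form $\ell$;
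- a *continuation* $(\sigma a^{-\ell(v_e)},T,s_\ell)$.

All degrees are admissible, and every cycle has positive cost.

*Proof of (i).* Fix $\delta$. Exactly one infinite $\delta$-trajectory passes through locations; call it the main branch. Let $e_0,e_1,\dots$ be the instructions chosen on it. When $e_n$ is chosen, the cost is $nT$ and the possibility is $\mu_n=\rho\sigma^n$. Therefore

$$p_\delta(nT+t)\ge\mu_nP_{e_n}(t)\qquad(n\ge0,\ 0\le t<T).\tag{4}$$

Summing gives $J(\delta)\ge J^*$, where $J^*=\rho A/(1-\sigma)$. Equality holds if and only if all the inequalities (4) are equalities.

*Proof of (ii).* Let $e_0,e_1,\dots$ be an infinite run, with successive values $x^0,x^1,\dots$. Let $\delta$ choose $e_n$ at cost $nT$, both on the main branch and at every $s_\ell$. The history that is at $s_\ell$ with cost $nT$ has possibility $\mu_ny_\ell(x^n)$.

A history crossing $nT+t$ extends one of these histories, or the main branch at cost $nT$, by one transition. The extensions of the main branch give exactly $\mu_nP_{e_n}(t)$. The extensions at $s_\ell$ give no more:

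- The agreement probe matters only in blocks $0,\dots,e_n$, where $P_{e_n}\ge\rho^{e_n}$. By (3), its possibility is less than $\mu_n\rho^{e_n}$.
- A guard probe matters only at $t=0$. Its possibility is $\mu_n\rho\,a^{\gamma-\ell(x^n)}$, which is at most $\mu_n\rho$ because the guard holds.
- The continuation has possibility $\mu_n\sigma y_\ell(x^{n+1})<\mu_n\sigma$.

So (4) is an equality everywhere.

*Proof of (iii).* Suppose that (4) is an equality everywhere. We show by induction on $n$ that $e_0,\dots,e_{n-1}$ is a run, and that these are also the first $n$ actions chosen at every $s_\ell$. The case $n=0$ is trivial.

Let $x^n$ be the value reached by this run. The history at $s_\ell$ with cost $nT$ has possibility $\mu_ny_\ell(x^n)$. Let $f$ be the action chosen after it. By (3), the agreement probe gives

$$\mu_nP_{e_n}(\tau_f-1)=p_\delta(nT+\tau_f-1)\ge\mu_ny_\ell(x^n)\rho^f>\mu_n\rho^{f+1}.$$

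Since $\tau_f-1$ lies in block $f$, this forces $f=e_n$. Each guard probe now gives

$$\mu_n\rho\,a^{\gamma-\ell(x^n)}\le p_\delta(nT)=\mu_n\rho,$$

that is, $\ell(x^n)\le\gamma$. This holds for every $\ell\in\mathcal F$, so the guard of $e_n$ is satisfied. The induction is complete. The run is computed by querying $\delta$ along the main branch.

*Degrees in $\Lambda$.* Replace each outcome $(a^ib^j,c,s')$ by a chain through new single-action states. The chain has $i$ transitions of degree $a$ and $j$ of degree $b$, all of cost 0, followed by one transition of degree 1 and cost $c$. An intermediate history has the cost of the history that entered the chain, and no greater possibility. So $p_\delta$ is unchanged. ∎

Even without an irrational $\theta$, this construction gives a lower bound.

**Corollary 1.** *For every scale $\Lambda\ne\{1\}$, PDP-OPT-$Ch_N$ on $\Lambda$-processes is PSPACE-hard.*

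*Proof.* Take $a=b$. Consider a deterministic Turing machine that always halts and uses polynomially many binary cells. Store each cell in a variable, and store the control state and head position in the location. The guards $x_i\le0$ and $-x_i\le-1$ read a cell, and shifts by $\pm1$ rewrite it. Add a loop at each accepting location. This bounded machine has an infinite run exactly when the input is accepted. Here $K$ and $\rho$ can be taken constant, so the construction of Proposition 4 takes polynomial time. ∎

When $\theta$ is irrational, a bounded variable can store an integer $n$ as $n\theta$ modulo 1, as in [15]. Our guards, however, are closed conditions, and nonzero integers are stored arbitrarily close to 0. A fixed guard on one variable therefore cannot certify that $n\ne0$. We let the machine maintain a nonzero yardstick that it can shrink as the computation proceeds.

A *counter machine* is a finite graph with an initial vertex and finitely many counters, all initially 0. Each edge increments a counter, checks that a counter is zero, or checks that a counter is positive and decrements it. The machine may be nondeterministic.

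**Proposition 5.** *Suppose that $\theta$ is irrational. From a counter machine $\mathcal C$ one can compute a bounded translation machine $\mathcal T$ that has an infinite run if and only if $\mathcal C$ has one. From any infinite run of $\mathcal T$, an infinite run of $\mathcal C$ can be computed.*

*Proof.* Let $\langle n\rangle$ be $n\theta$ minus the nearest integer, and put $\|n\|=|\langle n\rangle|$. Since $\theta$ is irrational, $\|n\|<1/2$, and $\|n\|=0$ only for $n=0$. For every $\varepsilon>0$, infinitely many positive $n$ satisfy $\|n\|<\varepsilon$.

A counter with value $n$ is stored in a variable $x=\langle n\rangle$. The following operations are available.

- *Increment or decrement.* Use three parallel instructions with shifts $v=\pm\langle1\rangle+j$, for $j\in\{-1,0,1\}$, and guards $-1\le2(x+v)\le1$. Exactly one is enabled, and it produces $\langle n\pm1\rangle$.
- *Check $n=0$.* Use the guard $x\le0\wedge-x\le0$.
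- *Check $\|n\|\le\|n'\|$.* Use two parallel instructions, with guards $-x'\le x\le x'$ and $x'\le x\le-x'$.

A machine built from these operations is bounded. For two counters $n$ and $n'$, define the nondeterministic procedure $\mathrm{Chase}(n,n')$:

1. Increment $n$.
2. Either check $\|n'\|\le\|n\|$ and return to step 1, or check $\|n\|\le\|n'\|$ and stop.

If $n'\ge1$, no execution of this procedure is infinite. Indeed, $n$ would reach a value with $\|n\|<\|n'\|$, where returning to step 1 is not allowed.

The machine $\mathcal T$ has the counters of $\mathcal C$ and two more, $g$ and $g'$, both initially 1. Each edge of $\mathcal C$ is replaced by $\mathrm{Chase}(g',g)$, then $\mathrm{Chase}(g,g')$, then the operation of the edge. In this operation, a check $c>0$ is replaced by the check $\|g\|\le\|c\|$.

Consider an infinite run of $\mathcal T$. We always have $g,g'\ge1$. So every call of Chase ends, and the run traverses infinitely many edges of $\mathcal C$. A successful check $\|g\|\le\|c\|$ implies $c\ne0$. By induction the counters stay nonnegative, and the edges traversed form an infinite run of $\mathcal C$.

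Conversely, take an infinite run of $\mathcal C$. Let $n_0=1$, and let $n_{k+1}$ be the least positive $n$ with $\|n\|<\|n_k\|$. By induction, $n_0<n_1<\cdots$ and

$$\|n_k\|\le\|n\|\qquad\text{for }1\le n\le n_k.\tag{5}$$

Let $\mathcal T$ follow the given run, and let each call of Chase stop only when its inequality $\|n\|\le\|n'\|$ is strict. The successive calls then stop at $n_1,n_2,n_3,\dots$. When the operation of the $k$-th edge is performed, $g=n_{2k}\ge k$, while every counter $c$ of $\mathcal C$ is less than $k$. If $c>0$, the check $\|g\|\le\|c\|$ succeeds by (5). Thus $\mathcal T$ has an infinite run. ∎

*Proof of Theorem 1(b).* Choose $a,b\in\Lambda$ with $\theta$ irrational. Whether a counter machine has an infinite run is $\Pi^0_1$-hard, already for deterministic machines [16]. By Propositions 1, 4 and 5, such a run exists if and only if the associated process has a strategy with $J(\delta)\le J^*$. Membership in $\Pi^0_1$ was noted above. Each transition of degree 1 and cost $c\ge2$ can be split into $c$ transitions of cost 1, which gives costs in $\{0,1\}$.

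For the last claim we use Kleene's tree: a decidable, prefix-closed set of binary words that has infinite branches but no computable one (see [12]). Let $\mathcal C$ guess bits one at a time, test after each guess whether the current word belongs to the set, and block if it does not. This machine has infinite runs, and none of them is computable. In the associated process $V=J^*$. A computable optimal strategy would yield a computable infinite run of $\mathcal C$, by Propositions 4(iii) and 5. ∎

The optimistic criterion behaves differently in this cost model. Let $\lambda$ be the largest degree below 1, or 0 if there is none. The terms $1-\Pi(C\le t)$ in (1) are nonincreasing, and each is either 0 or at least $1-\lambda$. For $\alpha\ge0$, their sum is thus at most $\alpha$ exactly when the sum of the first $\lfloor\alpha/(1-\lambda)\rfloor+1$ terms is. These terms depend on finitely many choices, so the threshold problem for $Ch_\Pi$ is decidable on every scale.

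On the other hand, $Ch_\Pi=0$ for every strategy in the processes of Proposition 4. Undecidability on nongeometric scales therefore extends to every rational convex combination of $Ch_N$ and $Ch_\Pi$ that gives $Ch_N$ a positive weight.

## 5 The case of order of magnitude scales

Suppose now that every degree has the form $\beta^\kappa$, and call $\kappa$ its *rank*. Ranks add along histories. The difference between the ranks of two branches can grow without bound, so the problem is not evidently a finite one. We show that along an optimal strategy there are infinitely many moments at which large differences can be forgotten.

We first simplify the process. Split each outcome of cost $c\ge2$ into $c$ transitions of cost 1. The first keeps the original degree and the others have degree 1. This leaves $p_\delta$ unchanged.

A *step* is a portion of a history whose last transition has cost 1 and whose other transitions have cost 0. A *move* at a state $s$ is a way of choosing actions from $s$ until a step is completed or the goal is reached. Since no cycle has cost 0, there are finitely many moves. We describe a move by the finite, possibly empty, set of pairs $(\kappa,s')$ that give the rank and the final state of its steps. The goal has a single move, which is empty.

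A history crosses $t-1$ exactly when it consists of $t$ steps. Hence

$$J(\delta)=\sum_{t\ge1}\beta^{h(t)},\tag{6}$$

where $h(t)$ is the least rank of a $\delta$-history of $t$ steps. We use the conventions $\min\emptyset=\infty$ and $\beta^\infty=0$.

For $w,w'\in(\mathbb N\cup\{\infty\})^S$, write $w\to w'$ if every state $s$ with $w(s)<\infty$ has a move all of whose pairs $(\kappa,s')$ satisfy $w(s)+\kappa\ge w'(s')$. A *schedule* is an infinite sequence $w_0\to w_1\to\cdots$ with $w_0(s_0)=0$. Its *value* is $\sum_{t\ge1}\beta^{\min w_t}$.

**Proposition 6.** *Every strategy $\delta$ yields a schedule of value $J(\delta)$. Every schedule yields a strategy whose Choquet cost is at most the value of the schedule.*

*Proof.* Given $\delta$, let $w_t(s)$ be the least rank of a $\delta$-history of $t$ steps that ends at $s$. The move played by $\delta$ after a minimizing history witnesses $w_t\to w_{t+1}$ at $s$. By (6), the value is $J(\delta)$.

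Given a schedule, play at state $s$, after $t$ steps, a move that witnesses $w_t\to w_{t+1}$. By induction, every resulting history of $t$ steps that ends at $s$ has rank at least $w_t(s)$. In particular $w_t(s)$ is finite, so the next move is defined. Equation (6) gives the bound. ∎

A *lasso* is a finite sequence $w_0\to\dots\to w_{t_2}$ such that $w_0(s_0)=0$ and $w_{t_2}=w_{t_1}+\Delta$ for some $t_1<t_2$ and some integer $\Delta\ge1$. The relation $\to$ is invariant under adding the same constant to both vectors. A lasso thus extends to a schedule by repeating its loop, each time shifted by $\Delta$. The value of this schedule is the rational

$$\sum_{1\le t\le t_1}\beta^{\min w_t}+\frac1{1-\beta^\Delta}\sum_{t_1<t\le t_2}\beta^{\min w_t}.\tag{7}$$

The corresponding strategy has finite memory.

We need one classical fact. Consider a game on a finite graph without dead ends, in which at each step a maximizer selects a move and a minimizer selects one of its integer-weighted edges. By [8], each state $s$ has a rational mean payoff value $\nu(s)$, and both players have positional strategies that are optimal from $s$. Decomposing plays into cycles gives an integer $B$ with the following property, where $\Sigma_j$ is the total weight of the first $j$ steps from $s$:

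$$\begin{aligned}&\text{the maximizer can ensure }\ \Sigma_j\ge\nu(s)j-B\ \text{ for all } j;\\ &\text{the minimizer can ensure }\ \Sigma_j\le\nu(s)j+B\ \text{ for all } j.\end{aligned}\tag{8}$$

**Proposition 7.** *If $V$ is finite, some lasso has value $V$.*

*Proof.* Take an optimal strategy and its schedule $(w_t)$, and let $h(t)=\min w_t$. The function $h$ is nondecreasing, and it tends to infinity because (6) converges. If $h(t)=\infty$ for some $t$, then $w_t$ and $w_{t+1}$ are identically $\infty$, and we already have a lasso. Otherwise $h(t)\le Kt$ for all $t$, where $K$ is the largest rank of a pair.

*A canonical optimal schedule.* Let $W_t(s)$ be the least $k\in\mathbb N$ for which the decision maker, starting from $s$, can ensure the following: for every $j\ge0$, every play of $j$ steps has rank at least $h(t+j)-k$. Put $W_t(s)=\infty$ if there is no such $k$.

Taking $j=0$ shows that $W_t(s)\ge h(t)$. Following the schedule $(w_t)$ shows that $W_t(s)\le w_t(s)$. So $\min W_t=h(t)$ and $W_0(s_0)=0$. The first move of a strategy achieving $W_t(s)$ witnesses $W_t\to W_{t+1}$ at $s$. Thus $(W_t)$ is a schedule of value $V$.

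*The growth of $h$.* Consider the mean payoff game whose weights are the ranks, with the decision maker as maximizer. Let every empty move lead, with weight $K$, to a new sink that has a loop of weight $K$. All values lie in $[0,K]$. Put

$$R=\{s: W_t(s)<\infty\text{ for some }t\},\qquad \nu=\min_{s\in R}\nu(s).$$

We claim that $h(t)-\nu t$ is bounded above. This is clear if $\nu=K$. Otherwise, choose $s$ and $t_0$ with $\nu(s)=\nu$ and $W_{t_0}(s)<\infty$. Let a strategy achieving $W_{t_0}(s)$ play against the minimizer's strategy in (8). The play never enters the sink, since its mean weight would then be $K>\nu$. Therefore

$$h(t_0+j)\le W_{t_0}(s)+\nu j+B\qquad\text{for all }j,$$

which proves the claim.

*A repetition.* Since $\nu$ is rational, the numbers $h(t)-\nu t$ have a common denominator. They are bounded above, so every tail of their sequence attains its maximum. Hence infinitely many $t$ satisfy

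$$h(t+j)\le h(t)+\nu j\qquad\text{for all }j\ge0.\tag{9}$$

Fix such a $t$. For $s\in R$ we have $\nu(s)\ge\nu$. The maximizer's strategy in (8), together with (9), then gives

$$h(t)\le W_t(s)\le h(t)+B.$$

For $s\notin R$ we have $W_t(s)=\infty$. So the vector $W_t-h(t)$ takes finitely many values at the times that satisfy (9). As $h$ tends to infinity, there are $t_1<t_2$ with $W_{t_2}=W_{t_1}+\Delta$, where $\Delta=h(t_2)-h(t_1)\ge1$. This is a lasso.

*Its value.* Put

$$X=\sum_{t>t_1}\beta^{h(t)},\qquad Y=\sum_{t>t_2}\beta^{h(t)}.$$

Cutting out the loop gives the schedule $W_0,\dots,W_{t_1},W_{t_2+1}-\Delta,W_{t_2+2}-\Delta,\dots$. Its entries are nonnegative because $h$ is nondecreasing. By Proposition 6 its value is at least $V$, so $\beta^{-\Delta}Y\ge X$. It follows that

$$\frac{X-Y}{1-\beta^\Delta}\le X.$$

By (7), the lasso has value at most $V$. By Proposition 6, its value is exactly $V$. ∎

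*Proof of Theorem 1(a).* By Proposition 7, a finite optimum is rational and is attained with finite memory. To decide whether $V\le\alpha$, run two searches in parallel. The first enumerates lassos and looks for one of value at most $\alpha$. The second looks for an $m$ with $V_m>\alpha$. By Propositions 6 and 7, the first succeeds exactly when $V\le\alpha$. By Proposition 1, the second succeeds exactly when $V>\alpha$. ∎

On a positive instance, this procedure also returns a finite-memory strategy with $J(\delta)\le\alpha$.

## 6 Conclusion

We have studied the exact optimization of the necessity-based Choquet integral in finite, fully observable processes with nonnegative integer costs and no cycle of cost zero. Table 1 summarizes the results. With ordinal conditioning, the problem is no harder than in decision trees. With numerical conditioning, the scales of kappa-rankings are the only finite rational scales on which it is decidable. For example, it is decidable on $\{1,1/2,1/4\}$ and undecidable on $\{1,1/2,1/3\}$.

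Table 1: The status of PDP-OPT-$Ch_N$.

| Chaining | Processes | Degrees | Status |
|---|---|---|---|
| minimum | acyclic or general | given in the input | NP-complete |
| product | acyclic | given in the input | NEXP-complete |
| product | general | fixed geometric scale $\ne\{1\}$ | decidable, PSPACE-hard |
| product | general | fixed nongeometric scale | $\Pi^0_1$-complete |

Some questions remain open. On geometric scales, our proof gives no bound on the length of an optimal lasso. It therefore provides neither an upper complexity bound nor a way to recognize that a given lasso is optimal. The lower bounds concern exact thresholds and do not rule out useful approximation algorithms. Finally, the positive results are proved only for nonnegative costs, and the case of mixed costs and rewards remains to be studied.
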